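\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{rem}{\bf Remark}
\newtheorem*{sketch}{\bf Proof sketch}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sample Complexity of Total Variation Minimization: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daei, Haddadi and Amini gave an explicit number of Gaussian measurements that suffices to recover a piecewise constant vector by total variation (TV) minimization. Their proof expands a random subgradient against a Gram matrix and evaluates the terms by the arcsine law for correlated Gaussian signs. We prove the same theorem, with the same constants, by counting the zero entries of that subgradient. The count needs no Gaussian calculation. It rests on the fact that two of the six orderings of three numbers are monotone. We also cover constant signals, which the original argument misses.
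\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a structured signal $\bm{x}\in\R^n$ is estimated from measurements $\bm{y}=\bm{Ax}+\bm{e}\in\R^m$, where the noise satisfies $\|\bm{e}\|_2\le\eta$. Under the analysis model, the structure is that $\bm{\Omega x}$ is sparse for a known matrix $\bm{\Omega}$. Piecewise constant signals correspond to
\begin{equation*}
\bm{\Omega}=\begin{bmatrix}
1&-1&&\\
&\ddots&\ddots&\\
&&1&-1
\end{bmatrix}\in\R^{(n-1)\times n},\qquad n\ge2,
\end{equation*}
and are estimated by minimizing the total variation $\|\bm{u}\|_{\TV}:=\|\bm{\Omega u}\|_1$ over the vectors consistent with the data:\footnote{The program is displayed in \cite{daei} for $\eta=0$ only. The form given here is the one in \cite[Corollary 3.5]{tropp}, which \cite{daei} invokes for noisy data.}
\begin{equation*}
\mathsf{P}_{\TV}:\quad\min_{\bm{u}\in\R^n}\|\bm{u}\|_{\TV}\quad\mathrm{s.t.}\quad\|\bm{Au}-\bm{y}\|_2\le\eta .
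\end{equation*}

For Gaussian $\bm{A}$ and $\eta=0$, such programs pass abruptly from failure to success as $m$ grows \cite{almt}. Daei, Haddadi and Amini \cite{daei} showed that, for a signal with $s$ jumps, recovery succeeds once $m$ slightly exceeds
\begin{equation}\label{eq.B}
B:=n-\frac{3(n-1-s)^2}{\pi(2n+s-4)} .
\end{equation}
The aim of this paper is a shorter and more elementary proof of their theorem.

\subsection{Related Works}
The reduction of Gaussian recovery to a distance from the subdifferential is standard. It is based on Gordon's theorem \cite{gordon} and was developed in \cite{stojnic,crpw,almt}. We follow the account of Tropp \cite{tropp}. Kabanava, Rauhut and Zhang \cite[Lemma 1]{krz}, extending an argument of Foygel and Mackey \cite{foygel}, bound this distance by taking the subgradient best aligned with a Gaussian vector and optimizing its scale. They estimate the norm of this subgradient in the worst case, and \cite{daei} obtains \eqref{eq.B} by estimating it in mean square. We keep this subgradient and this plan. Our contribution is a different proof of the mean square estimate, which is where the work in \cite{daei} lies. The probability that three random observations are monotone is classical: it underlies the turning point test for time series \cite{bienayme,wallis}.

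Other results on $\mathsf{P}_{\TV}$ have a different form. Cai and Xu \cite{cai} show that $O(\sqrt{sn}\log n)$ measurements suffice, which is far below $B$ for very sparse gradients. Genzel, Kutyniok and M\"arz \cite{gkm} treat general analysis operators through their Gram matrices, and Genzel, M\"arz and Seidel \cite{gms} treat well separated jumps. In \cite{daeilower}, a lower bound is derived by writing subgradients entry by entry, as we also do. We know of no earlier proof of the bound \eqref{eq.B} other than that of \cite{daei}.

\subsection{Outline of the paper}
Section \ref{sec.geometry} recalls the standard background. Section \ref{sec.main} states the theorem and compares the two proofs. Section \ref{sec.example} carries out the count for a small signal, and Section \ref{sec.conclusion} sums up. The full proof of the theorem is Appendix \ref{app.main}.

\subsection{Notation}
Vectors and matrices are set in bold, $\bm{g}\sim\mathcal{N}(\bm{0},\bm{I}_n)$, $\dist$ is Euclidean distance, and $(a)_+=\max\{a,0\}$. We call the indices $1,\dots,n-1$ \emph{edges}, and consecutive edges \emph{neighbors}. Edge $i$ is a \emph{jump} if $x_i\ne x_{i+1}$ and is \emph{flat} otherwise. There are $s$ jumps and $\bar s=n-1-s$ flat edges.

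\section{Convex Geometry}\label{sec.geometry}
\subsection{Descent Cones}
The descent cone $\mathcal{D}$ consists of the vectors $\bm{h}$ such that $\|\bm{x}+\varepsilon\bm{h}\|_{\TV}\le\|\bm{x}\|_{\TV}$ for some $\varepsilon>0$. The subdifferential $\mathcal{K}:=\partial\|\cdot\|_{\TV}(\bm{x})$ consists of the vectors $\bm{p}$ such that $\langle\bm{p},\bm{u}-\bm{x}\rangle\le\|\bm{u}\|_{\TV}-\|\bm{x}\|_{\TV}$ for all $\bm{u}$. In particular, $\langle\bm{p},\bm{h}\rangle\le0$ for $\bm{p}\in\mathcal{K}$ and $\bm{h}\in\mathcal{D}$.

If $\bm{z}\in[-1,1]^{n-1}$ and $z_i=\sgn(x_i-x_{i+1})$ at every jump, then $\langle\bm{z},\bm{\Omega u}\rangle\le\|\bm{u}\|_{\TV}$, with equality at $\bm{u}=\bm{x}$. Hence
\begin{equation}\label{eq.sub}
\bm{\Omega}^T\bm{z}=(z_1,\,z_2-z_1,\,\dots,\,z_{n-1}-z_{n-2},\,-z_{n-1})\in\mathcal{K}.
\end{equation}

\subsection{Gaussian Width}
The width of a cone $\mathcal{C}\ne\{\bm{0}\}$ in $\R^n$ is $w(\mathcal{C}):=\E\sup_{\bm{h}}\langle\bm{g},\bm{h}\rangle$, where $\bm{h}$ runs over the unit vectors of $\mathcal{C}$.

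\begin{fact}[Gordon \cite{gordon}; see {\cite[Proposition 3.3]{tropp}}]\label{fact.gordon}
Let $\bm{A}\in\R^{m\times n}$ have independent $\mathcal{N}(0,1)$ entries and let $t\ge0$. With probability at least $1-e^{-t^2/2}$, every $\bm{h}\in\mathcal{C}$ satisfies
\begin{equation*}
\|\bm{Ah}\|_2\ge\big(\sqrt{m-1}-w(\mathcal{C})-t\big)\|\bm{h}\|_2 .
\end{equation*}
\end{fact}

This is the only result quoted in the proof of the theorem. It serves to turn a distance bound into a recovery guarantee, and it plays the same role in \cite{daei} through \cite[Corollary 3.5]{tropp}.

\section{Main result}\label{sec.main}
We exclude only the case $(n,s)=(2,0)$, in which $B$ is undefined.

\begin{thm}[{\cite[Theorem 1]{daei}}]\label{thm.main}
If $\bm{x}\in\R^n$ has $s$ jumps, then
\begin{equation}\label{eq.main}
\inf_{\lambda\ge0}\E\dist^2(\bm{g},\lambda\mathcal{K})\le B=n-\frac{3(n-1-s)^2}{\pi(2n+s-4)} .
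\end{equation}
Moreover, let $\bm{A}\in\R^{m\times n}$ have independent $\mathcal{N}(0,1)$ entries, and let $\bm{y}=\bm{Ax}+\bm{e}$ with $\|\bm{e}\|_2\le\eta$. If $t\ge0$, $\tau>0$ and
\begin{equation}\label{eq.m}
m>\big(\sqrt{B}+t+\tau\big)^2+1,
\end{equation}
then, with probability at least $1-e^{-t^2/2}$, every solution $\hat{\bm{x}}_\eta$ of $\mathsf{P}_{\TV}$ satisfies $\|\hat{\bm{x}}_\eta-\bm{x}\|_2\le2\eta/\tau$.
\end{thm}

\begin{sketch}
Give each edge the sign of the corresponding difference of $\bm{x}$, and let $\bm{g}$ break the ties. Each interior entry of the subgradient \eqref{eq.sub} is then $\pm2$, unless two neighbors have the same sign, in which case it is $0$. A flat edge agrees with a given neighbor with probability at least $1/3$. So the subgradient has at least $\bar s/3$ zeros on average, and this saving in its norm leads to \eqref{eq.main}.
\end{sketch}
The complete argument is in Appendix \ref{app.main}.

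\begin{rem}
If the zeros are ignored, the squared norm of the subgradient is bounded by $4n$, and the same argument returns the older bound $n-\bar s^2/(\pi n)$ of \cite{krz}. Also, $B$ increases with $s$, so the theorem applies to signals with at most $s$ jumps.
\end{rem}

\subsection{Discussion}
The proof in \cite{daei} splits the subgradient into a part on the jumps and a part on the flat edges. Its squared norm becomes a cross term and two double sums over the entries of $\bm{\Omega\Omega}^T$. One of these sums is evaluated by a separate lemma, the identity $\E[\sgn X\sgn Y]=\frac{2}{\pi}\arcsin\rho$ for standard Gaussians with correlation $\rho$. That lemma is derived from the Cauchy law of $X/Y$. Adjacent jumps and adjacent flat edges are then counted separately.

Here a single count replaces all of these steps. Adjacent jumps are never examined, and the only integral in the main case is $\E|g_1-g_2|=2/\sqrt{\pi}$. The Gaussian lemma is not used in disguise, because the count depends only on the ordering of the entries of $\bm{g}$. Indeed, for $s\ge1$ the proof of \eqref{eq.main} applies unchanged to any exchangeable vector $\bm{g}$ with $\E g_1^2=1$ and almost surely distinct entries, with $1/\pi$ replaced by $(\E|g_1-g_2|)^2/4$.

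One may ask whether a finer argument would improve the denominator in \eqref{eq.main}. The following complement, which is not needed for Theorem \ref{thm.main}, shows that even its constant term is the right one.

\begin{prop}\label{prop.sharp}
Fix $\bar s\ge1$. Let the first $\bar s$ edges of $\bm{x}\in\R^n$ be flat, and let the others be jumps of alternating sign. As $n\to\infty$, the left side of \eqref{eq.main} equals $B-O(n^{-3})$. Consequently, $2n+s-4$ cannot be replaced in \eqref{eq.main} by $2n+s-4-\varepsilon$ for any fixed $\varepsilon>0$.
\end{prop}
The proof is in Appendix \ref{app.sharp}.

\section{Numerical Example}\label{sec.example}
The count can be checked by hand for $\bm{x}=(1,1,1,0)$. Here $n=4$, $s=1$ and $z_3=1$, while $z_1$ and $z_2$ are decided by the ordering of $g_1,g_2,g_3$.
\begin{center}
\begin{tabular}{cccc}
\hline
$(z_1,z_2)$ & orderings & $\bm{\Omega}^T\bm{z}$ & $\|\bm{\Omega}^T\bm{z}\|_2^2$\\
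\hline
$(+,+)$ & $1$ & $(1,0,0,-1)$ & $2$\\
$(-,-)$ & $1$ & $(-1,0,2,-1)$ & $6$\\
$(-,+)$ & $2$ & $(-1,2,0,-1)$ & $6$\\
$(+,-)$ & $2$ & $(1,-2,2,-1)$ & $10$\\
\hline
\end{tabular}
\end{center}
The average of the squared norm over the six orderings is $20/3=\frac43(2n+s-4)$. Thus the estimate \eqref{eq.beta} below holds with equality for this signal.

\section{Conclusion}\label{sec.conclusion}
The bound of Daei, Haddadi and Amini has a combinatorial explanation. On average, each flat edge of the signal cancels at least a third of an entry of the natural random subgradient. Counting these cancellations gives their theorem with its exact constants.

\appendices
\section{Proofs}
\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
\begin{proof}
\emph{The count.} Suppose that $s\ge1$ and $\bar s\ge1$. Put
\begin{equation*}
z_i=\begin{cases}\sgn(x_i-x_{i+1}),& i\text{ a jump},\\ \sgn(g_i-g_{i+1}),& i\text{ flat},\end{cases}
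\qquad\bm{v}=\bm{\Omega}^T\bm{z}.
\end{equation*}
Almost surely every $z_i$ is $\pm1$. Among the $n-2$ pairs of neighbors, let $N$ be the number whose signs agree. By \eqref{eq.sub}, $\bm{v}\in\mathcal{K}$ and $\|\bm{v}\|_2^2=2+4(n-2-N)$.

Fix one jump, and pair each flat edge with its neighbor in the direction of that jump. These $\bar s$ pairs are distinct, since each comes from its member farther from the jump.
\begin{itemize}
\item If the neighbor is flat, the signs agree exactly when three consecutive entries of $\bm{g}$ are monotone. This has probability $2/3!=1/3$.
\item If the neighbor is a jump, its sign is fixed, so the signs agree with probability $1/2$. This case occurs at least once, at a flat edge nearest to the fixed jump.
\end{itemize}
Hence $\E N\ge\frac{\bar s-1}{3}+\frac12$. As $\bar s-1=n-2-s$, this gives
\begin{equation}\label{eq.beta}
\E\|\bm{v}\|_2^2\le\tfrac43(2n+s-4)=:\beta .
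\end{equation}
In $\langle\bm{g},\bm{v}\rangle=\sum_iz_i(g_i-g_{i+1})$, the terms at jumps have mean zero. Therefore
\begin{equation*}
\E\langle\bm{g},\bm{v}\rangle=\bar s\,\E|g_1-g_2|=2\bar s/\sqrt{\pi}=:\alpha .
\end{equation*}
Taking $\lambda=\alpha/\beta$ proves \eqref{eq.main}:
\begin{equation}\label{eq.quad}
\E\|\bm{g}-\lambda\bm{v}\|_2^2\le n-2\alpha\lambda+\beta\lambda^2=n-\alpha^2/\beta=B .
\end{equation}

\emph{The two extreme cases.} If $\bar s=0$, then $B=n$ and we take $\lambda=0$. If $s=0$, then $n\ge3$, so $n-1\le2n-4$ and $B\ge1$. By \eqref{eq.sub}, $\lambda\mathcal{K}$ then contains $\bm{\Omega}^T[-\lambda,\lambda]^{n-1}$. As $\lambda\to\infty$, these sets increase to the range of $\bm{\Omega}^T$. This is a hyperplane, whose mean squared distance from $\bm{g}$ is $1$. Dominated convergence, with majorant $\|\bm{g}\|_2^2$, gives \eqref{eq.main}.

\emph{Recovery.} This step is standard \cite{crpw,tropp}. For a unit vector $\bm{h}\in\mathcal{D}$, any $\bm{p}\in\mathcal{K}$ and any $\lambda\ge0$,
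\begin{equation*}
\langle\bm{g},\bm{h}\rangle\le\langle\bm{g}-\lambda\bm{p},\bm{h}\rangle\le\|\bm{g}-\lambda\bm{p}\|_2 .
\end{equation*}
So $w(\mathcal{D})\le\sqrt{B}$ by \eqref{eq.main} and Jensen's inequality. By \eqref{eq.m} and Fact \ref{fact.gordon}, with probability at least $1-e^{-t^2/2}$ we have $\|\bm{Ah}\|_2\ge\tau\|\bm{h}\|_2$ for all $\bm{h}\in\mathcal{D}$. Since $\bm{x}$ is feasible for $\mathsf{P}_{\TV}$, the error $\bm{h}=\hat{\bm{x}}_\eta-\bm{x}$ lies in $\mathcal{D}$ and satisfies $\|\bm{Ah}\|_2\le2\eta$. Thus $\|\bm{h}\|_2\le2\eta/\tau$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.sharp}}\label{app.sharp}
\begin{proof}
Keep the notation above. Neighboring jumps now never agree, so $\E N=\frac{\bar s-1}{3}+\frac12$. The inequality in \eqref{eq.quad} is therefore an equality for every $\lambda$.

By the chain rule $\mathcal{K}=\bm{\Omega}^T\partial\|\cdot\|_1(\bm{\Omega x})$ \cite[Theorem 23.9]{rock}, every $\bm{p}\in\mathcal{K}$ equals $\bm{v}-\bm{\Omega}^T\bm{d}$, where $0\le z_id_i\le2$ for $i\le\bar s$ and $d_i=0$ otherwise. Since $|(\bm{\Omega v})_i|\le4$,
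\begin{align*}
\|\bm{g}-\lambda\bm{p}\|_2^2-\|\bm{g}-\lambda\bm{v}\|_2^2
&\ge2\lambda\langle\bm{\Omega g}-\lambda\bm{\Omega v},\bm{d}\rangle\\
&\ge-4\lambda\sum_{i\le\bar s}\big(4\lambda-|(\bm{\Omega g})_i|\big)_+ .
\end{align*}
The density of $(\bm{\Omega g})_i$ is at most $1/(2\sqrt{\pi})$, so each summand has mean at most $\min\{4\lambda,5\lambda^2\}$. Hence
\begin{equation*}
\E\dist^2(\bm{g},\lambda\mathcal{K})\ge n-2\alpha\lambda+\beta\lambda^2-\bar s\min\{16\lambda^2,20\lambda^3\}.
\end{equation*}
Here $\alpha$ is fixed and $\beta\sim4n$, so we may assume $\beta\ge32\bar s$. For $\lambda\ge4\alpha/\beta$, the right side is at least $n-2\alpha\lambda+\beta\lambda^2/2\ge n\ge B$. For smaller $\lambda$, it is at least $B-20\bar s(4\alpha/\beta)^3$. Together with \eqref{eq.main}, this proves the first claim. The second follows because subtracting $\varepsilon$ from $2n+s-4$ lowers $B$ by an amount asymptotic to $\varepsilon\bar s^2/(3\pi n^2)$.
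\end{proof}

\end{document}
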